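# Side Channels for Which Source Correlation Saves No Key: A Converse for Broadcasting Two Encrypted Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two correlated sources are sent to two receivers, each holding its own key, while an adversary obtains a rate-limited description of a noisy observation of both keys. Santoso and Oohama gave a sufficient condition for secrecy that charges $H(X_1)+H(X_2)$ against the joint uncertainty of the keys. Shannon's converse charges only $H(X_1X_2)$, which can be half as much. We prove a single-letter converse for arbitrary ciphers by resampling the keys from the adversary's view. It shows that the sufficient condition is also necessary, apart from cases of equality, on a nonempty open set of systems. These are the systems close to independent keys leaking through separate, strictly positive, full-rank channels, with the adversary's rate bounded away from zero. For an adversary with no rate limit, we also give an explicit side channel over $\mathbb F_q$ whose capacity for a common secret is exactly $\frac12\log q$, although either receiver alone can be served at rate $(1-o(1))\log q$.

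## I. Introduction

This paper studies how far the broadcasting theorem of Santoso and Oohama [1] can be improved. In their system two sources $X_1,X_2$ are encrypted with correlated keys $K_1,K_2$, and receiver $i$ must recover $X_i$ using $K_i$. A side channel leaks information about the pair of keys. Their code hashes the two ciphertexts independently, so it spends key on $H(X_1)+H(X_2)$ even when $X_1=X_2$. One would expect a better cipher to pay only once for what the sources have in common.

We show that for an open set of key distributions and side channels, no cipher recovers any part of this cost. The converse holds even if one randomized encoder sees both sources and both keys, the ciphertext is arbitrarily long, the leakage is only required to be $o(n)$, and decoding succeeds only with constant probability. In an explicit family, Shannon's bound is too large by a factor tending to two, which is the largest factor possible. We do not determine the optimum for every side channel, and we give examples in which source correlation does help.

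## II. Problem Formulation

### A. Preliminaries

All alphabets are finite and logarithms are natural. Let $\mathcal X_1,\mathcal X_2$ be fields and let $\mathcal X=\mathcal X_1\times\mathcal X_2$. The source $X=(X_1,X_2)$ and the key $K=(K_1,K_2)$ take values in $\mathcal X$, and each $K_i$ is uniform. The side channel has input $K$ and output $Z\in\mathcal Z$. We call $p_{KZ}$ the *system*. The sequences $X^n$ and $(K^n,Z^n)$ are i.i.d. and independent of each other. The $t$-th letter of $K^n$ is written $K(t)$, and likewise for other sequences.

Fix $R_{\mathcal A}>0$. A random variable $U$ is *feasible* if $U\leftrightarrow Z\leftrightarrow K$ and $I(Z;U)\le R_{\mathcal A}$. With $K_3:=K$, put

$$\Gamma_i=\Gamma_i(R_{\mathcal A}):=\min_{U\text{ feasible}}H(K_i|U),\qquad i=1,2,3.$$

These are the boundaries of the one-helper regions [3] used in [1]. Each minimum is attained with $|\mathcal U|\le|\mathcal Z|+1$. Each $\Gamma_i$ is convex and nonincreasing. When $R_{\mathcal A}\ge H(Z)$ we call the adversary *unconstrained*. Then $U=Z$ is feasible and $\Gamma_i=H(K_i|Z)$.

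### B. Basic System Description

*Ciphers.* A cipher maps $(X^n,K^n)$, possibly at random, to a public message $C$ in any finite set. Receiver $i$ estimates $X_i^n$ by a function of $(C,K_i^n)$. The post-encryption codes of [1] are a special case.

*Reliability and security.* Let $p_{\rm c}^{(n)}$ be the probability that both estimates are correct. The leakage is

$$\Delta^{(n)}:=\max_{\varphi}I(X^n;C,\varphi(Z^n)),$$

where $\varphi$ ranges over functions with at most $e^{nR_{\mathcal A}}$ values.

**Definition 1.** A source is *strongly admissible* if some sequence of ciphers makes $1-p_{\rm c}^{(n)}$ and $\Delta^{(n)}$ decay exponentially. It is *weakly admissible* if some sequence has $\liminf p_{\rm c}^{(n)}>0$ and $\Delta^{(n)}=o(n)$.

The known bounds are as follows.

**Proposition 1.**

a) (Santoso and Oohama [1].) A source is strongly admissible if

$$H(X_1)<\Gamma_1,\qquad H(X_2)<\Gamma_2,\qquad H(X_1)+H(X_2)<\Gamma_3.\tag{1}$$

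b) (Shannon's argument [2].) A weakly admissible source satisfies

$$H(X_1)\le\Gamma_1,\qquad H(X_2)\le\Gamma_2,\qquad H(X_1X_2)\le\Gamma_3.\tag{2}$$

Part a) follows from [1, Lemmas 3 and 6, Corollary 2, Proposition 2]. Under (1), these give exponential bounds on error and leakage, averaged over random affine encoders and uniform in $\varphi$. We include the chosen encoders in $C$. Only the averaged bounds are used, because the selection of a deterministic code in [1] is made for a given $\varphi$. Against an unconstrained adversary one can select the code for the identity map, so deterministic affine encoders suffice there. Part b) is verified in Section V-B.

**Definition 2.** A system is *tight at $R_{\mathcal A}$* if every weakly admissible source satisfies $H(X_1)+H(X_2)\le\Gamma_3$.

For a tight system, (1) characterizes both kinds of admissibility apart from cases of equality.

When $\mathcal X_1=\mathcal X_2$, let $R^*$ be the supremum of $H(X_1)$ over weakly admissible sources with $X_1=X_2$. This is the capacity for a common secret. Proposition 1 gives

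$$\min\{\Gamma_1,\Gamma_2,\Gamma_3/2\}\le R^*\le\min\{\Gamma_1,\Gamma_2\}.\tag{3}$$

Since $\Gamma_1,\Gamma_2\le\Gamma_3$, the two sides differ by a factor of at most two.

## III. Proposed Idea: A Resampled Key as Side Information

An arbitrary ciphertext can be correlated with the adversary's observation $U^n$ across the whole block. This makes $H(U^n|C)$ difficult to bound from below. We remove the difficulty by also conditioning on a second key sequence, which the adversary can generate alone.

Consider any joint law of $(X^n,C,K^n,U^n)$ with the following property.

**(M)** Given $(X^n,C,K^n)$, the letters $U(t)$ are independent with laws $p_{U|K}(\cdot|K(t))$.

Fix a channel $Q(j|\tilde k,u)$ and proceed in two steps.

1. *Resampling.* Draw $\tilde K^n$ from the conditional law of $K^n$ given $(C,U^n)$, using fresh randomness.
2. *Refinement.* Independently for each $t$, draw $J(t)$ from $Q(\cdot|\tilde K(t),U(t))$. Put $S(t):=(\tilde K(t),J(t))$.

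**Lemma 1.** Under (M), the following hold.

a) $I(X^n;C,S^n,U^n)=I(X^n;C,U^n)$.

b) Given $(C,S^n)$, the letters $U(t)$ are independent. If $S(t)=(\tilde k,j)$, the law of $U(t)$ is proportional to $p_{U|K}(u|\tilde k)Q(j|\tilde k,u)$.

*Proof.* Part a) holds because $S^n$ is generated from $(C,U^n)$. By construction, $(C,\tilde K^n,U^n)$ has the same law as $(C,K^n,U^n)$. Hence, given $(C,\tilde K^n)$, the pairs $(U(t),J(t))$ are independent with laws $p_{U|K}(u|\tilde K(t))Q(j|\tilde K(t),u)$. Conditioning on $J^n$ gives b). ∎

Thus $S^n$ adds nothing to the leakage. Once $S^n$ is given, the ciphertext says nothing further about $U^n$.

## IV. Main Results

For a feasible $U$, let $\Pi(U)$ be the set of laws $\pi$ of $(K,\tilde K,U)$ under which both $(K,U)$ and $(\tilde K,U)$ have law $p_{KU}$. Given $Q$, extend $\pi$ to $\pi(k,\tilde k,u)Q(j|\tilde k,u)$, put $S=(\tilde K,J)$, and define

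$$\Phi_Q(\pi):=H(K_1|S)+H(K_2|S)-I(K;U|S).$$

One member of $\Pi(U)$ is $\pi^\circ(k,\tilde k,u):=p(u)p(k|u)p(\tilde k|u)$.

**Definition 3.** $U$ *splits the keys* if, for some $Q$, the keys $K_1$ and $K_2$ are conditionally independent given $S$ under $\pi^\circ$.

For $g:\mathcal U\to\mathbb R$, let $M_g$ be the matrix with entries $M_g(k_1,k_2)=\sum_u p(k_1,k_2,u)g(u)$. Call $g$ a *product test* if $g\ge0$ and $M_g$ has rank at most one.

**Property 1.** $U$ splits the keys if and only if, for every $\tilde k$, the function $u\mapsto p(\tilde k|u)$ is a finite sum of product tests.

Indeed, channels $Q$ correspond to decompositions into the nonnegative functions $g_j(u)=p(\tilde k|u)Q(j|\tilde k,u)$, and $M_{g_j}(k)=\pi^\circ\{K=k,\,S=(\tilde k,j)\}$.

We also need the quantities

$$\kappa(k|\tilde k):=\sum_u p(u|\tilde k)p(k|u),\qquad c:=|\mathcal X|\max_{k\ne\tilde k}\kappa(k|\tilde k),\qquad\gamma:=\max_{k,u}p(k|u),$$

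where conditioning values are restricted to those of positive probability.

**Theorem 1.** For every system, every feasible $U$ and every channel $Q$, each weakly admissible source satisfies

$$H(X_1)+H(X_2)\le\max_{\pi\in\Pi(U)}\Phi_Q(\pi).$$

**Corollary 1.** Let $U$ be feasible and let the source be weakly admissible.

a) If $U$ splits the keys, then $H(X_1)+H(X_2)\le H(K|U)$. In particular, the system is tight if some minimizer for $\Gamma_3$ splits the keys.

b) In every case, $H(X_1)+H(X_2)\le H(K|U)+2\log(\sqrt c+\sqrt\gamma)$.

Although splitting asks for exact conditional independence, it can survive every small perturbation of the system. This gives our main result.

**Theorem 2.** Let $\mathcal Z=\mathcal Z_1\times\mathcal Z_2$ and $p^*=p^*_{K_1Z_1}\times p^*_{K_2Z_2}$, where each matrix $p^*_{K_iZ_i}$ is strictly positive and has rank $|\mathcal X_i|$. For every $R_0>0$ there is a neighborhood of $p^*$ in which every system is tight at every $R_{\mathcal A}\ge R_0$.

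The neighborhood contains correlated keys and side channels that mix the two keys. The theorem adds to (2) where $\Gamma_3<\Gamma_1+\Gamma_2$. For an unconstrained adversary this means $I(K_1;K_2|Z)>0$, which holds for all systems outside a proper algebraic subset.

*Earlier converses.* Oohama and Santoso [4] proved a converse for correlated keys with a joint decoder and no side channel, with leakage maximized over source distributions. Here the cipher may be designed for the given source.

For a common secret and an unconstrained adversary, Sun [5, Theorem 9] showed that $\min_{i=1,2}H(K_i|Z)$ is achievable if the sender knows $Z^n$. His stronger rate converses [5], [6] use several eavesdroppers. When the sender does not know $Z^n$, the problem is an instance of multiterminal key agreement with a wiretapper. There the Csiszár–Narayan bound [7] equals $\min_iH(K_i|Z)$. So does its refinement by an auxiliary receiver $Y$ [8], [9], namely $\inf_Y\{\min_iH(K_i|Y)+I(K;Y|Z)\}$, because $H(K_i|Z)\le H(K_i|Y)+I(K;Y|Z)$. Examples 1 and 2 determine capacities strictly below these bounds.

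*Earlier techniques.* Conditional resampling is the copy construction of Zhang and Yeung [10]. The role of $J$ is modeled on the intrinsic information of Maurer and Wolf [11]. Conditioning on correct decoding is a standard change of measure [12]. Example 1 was suggested by the collapse of degrees of freedom under unknown channel coefficients, proved by Davoodi and Jafar [13]. The cipher in Example 2 adapts the superposition idea of Chia and El Gamal [14]. To our knowledge, the use of a resampled key to obtain a single-letter converse for this problem is new, as are the resulting capacities.

In the following examples the adversary is unconstrained and $U=Z$.

**Example 1 (the full factor of two).** Let $K$ be uniform on $\mathbb F_q^2$. Let $\Lambda$ be an independent random line through the origin, and let $Z=(\Lambda,K+\Lambda)$. Thus the adversary learns one linear combination of the keys. Each coordinate axis has probability $a$, and the other $q-1$ lines share the remaining probability equally. Then

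$$\Gamma_1=\Gamma_2=(1-a)\log q,\qquad\Gamma_3=\log q.$$

*If $1/(1+\sqrt q)\le a\le1/2$, the system is tight and $R^*=\frac12\log q$.*

To prove this, let $D\in\mathbb F_q^2$ have independent coordinates, each zero with probability $s=q^{-1/2}$ and otherwise uniform on the nonzero elements. Given $D\ne0$, the line spanned by $D$ has the stated law with

$$a=\frac{s(1-s)}{1-s^2}=\frac1{1+\sqrt q}.$$

The law of $D$ is invariant under nonzero scalars, and $\Pr\{D=0\}=1/q$. Hence a uniform point of this random line has the same law as $D$.

Under $\pi^\circ$, the difference $K-\tilde K$ is such a point and is independent of $\tilde K$. So $Z$ splits the keys with $J$ constant. For larger $a$, the law of $\Lambda$ is a mixture of this law and the two fixed axes. Let $J$ be the label of the component. Given any label, $K-\tilde K$ has independent coordinates. Corollary 1a) and (3) finish the proof.

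At $a=1/(1+\sqrt q)$, the upper bound in (3) exceeds the capacity by the factor $2\sqrt q/(1+\sqrt q)$, which tends to two.

For comparison, move all the probability $1-2a$ onto the single line $k_1+k_2=0$. The values $\Gamma_1,\Gamma_2,\Gamma_3$ do not change. But the sender can now publish $K_1^n+K_2^n$, so that both receivers know $K_1^n$, and hash it to a common key of any rate below $H(K_1|K_1+K_2,Z)=(1-2a)\log q$. So two systems with the same $\Gamma_1,\Gamma_2,\Gamma_3$ can lie asymptotically at opposite ends of (3).

**Example 2 (a probe at each node).** Take the binary system of [1, Example 1], but let the adversary attack both nodes. Thus $\Pr\{K_1\ne K_2\}=(1-r)/2$ and $Z_i=K_i\oplus N_i$, where the independent noises have $\Pr\{N_i=1\}=(1-\beta)/2$ and $0<r,\beta<1$. The Appendix proves that

$$r\le\frac{\beta^2}{4(1+\beta+\beta^2)^2}\quad\Longrightarrow\quad\text{the system is tight},\tag{4}$$

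$$r>\beta^2(1+r-r^2)\quad\Longrightarrow\quad\text{the system is not tight}.\tag{5}$$

In particular, the system is tight for $r\le\beta^2/36$ and is not tight for $r>5\beta^2/4$. Under (4), with $h$ the binary entropy function,

$$R^*=\tfrac12H(K|Z)=h\Big(\frac{1-\beta}2\Big)-\frac12\Big[h\Big(\frac{1-r\beta^2}2\Big)-h\Big(\frac{1-r}2\Big)\Big]<H(K_1|Z).$$

The range between (4) and (5) is left open.

**Example 3 (hashed leakage).** Let $K$ be uniform on $\mathcal X$ and let $Z=(F,F(K))$. Here $F$ is an independent random map onto $N$ values, each with $|\mathcal X|/N$ preimages, and $\Pr\{F(k)=F(\tilde k)\}\le1/N$ for $k\ne\tilde k$. Then $\gamma=N/|\mathcal X|=e^{-\Gamma_3}$ and $c\le1$. By Corollary 1b), every weakly admissible source satisfies

$$H(X_1)+H(X_2)\le\Gamma_3+2e^{-\Gamma_3/2}.$$

For every such hash family, the possible improvement on (1) is therefore exponentially small in $\Gamma_3$.

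## V. Proofs of the Results

### A. Reduction to a Memoryless Observation

We use two published facts.

* *Channel simulation* [15]. If $R>I(Z;U)$, there are randomness $\omega$ independent of $Z^n$, a message $M=f(Z^n,\omega)$ with at most $e^{nR}$ values, and an output $\hat U^n=g(M,\omega)$, such that the total variation distance between the law of $(Z^n,\hat U^n)$ and $p_{ZU}^n$ tends to zero.
* *Continuity of conditional entropy* [16]. If two laws of $(A,B)$ are at total variation distance $o(1)$, their values of $H(A|B)$ differ by $o(1)(1+\log|\mathcal A|)$, whatever the alphabet of $B$.

**Lemma 2.** Let $U$ be feasible, and generate $U^n$ from $Z^n$ by the memoryless channel $p_{U|Z}$. For any sequence of ciphers,

$$I(X^n;C,U^n)\le\Delta^{(n)}+o(n).$$

*Proof.* Fix $0<\delta<1$ and let $n'=\lfloor(1-\delta)n\rfloor$. Since $R_{\mathcal A}/(1-\delta)>I(Z;U)$, we can simulate $U^{n'}$ using a message $M$ with at most $e^{nR_{\mathcal A}}$ values. Each value of $\omega$ defines a permitted function $\varphi$. Therefore

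$$I(X^n;C,\hat U^{n'})\le I(X^n;C,M|\omega)\le\Delta^{(n)}.$$

Both $U^{n'}$ and $\hat U^{n'}$ are independent of $(X^n,C)$ given $Z^{n'}$. So the laws of $(X^n,C,U^{n'})$ and $(X^n,C,\hat U^{n'})$ are at distance $o(1)$, and replacing $\hat U^{n'}$ by $U^{n'}$ costs $o(n)$. The remaining letters of $U^n$ add at most $(\delta n+1)\log|\mathcal U|$. Let $\delta\to0$. ∎

### B. Proof of Theorem 1 and Proposition 1b)

Take ciphers with $\Delta^{(n)}=o(n)$ and $p_{\rm c}^{(n)}\ge\varepsilon>0$ for large $n$. Generate $U^n$ as in Lemma 2, and let $E$ be the event that both receivers are correct. In this subsection all block quantities are computed under the law conditioned on $E$. This law has four properties.

1. $X_i^n$ is a function of $(C,K_i^n)$.
2. Property (M) holds, because $E$ is determined by $(X^n,C,K^n)$.
3. $L:=I(X^n;C,U^n)=o(n)$. Indeed, $\varepsilon L$ is at most the unconditioned mutual information plus $\log2$, and Lemma 2 applies.
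4. $H(X_i^n)\ge nH(X_i)-o(n)$ and $H(X^n)\ge nH(X_1X_2)-o(n)$. If $T$ is an independent uniform time index, the law of $K(T)$ tends to $p_K$.

For the last property, note that conditioning multiplies probabilities by at most $1/\varepsilon$. Apply the law of large numbers in $L^1$ to the normalized log-likelihoods of the sources and to the type of $K^n$.

Construct $S^n$ as in Section III, and put $G=(C,S^n)$. Then

$$\begin{aligned}
H(K_1^n|G)+H(K_2^n|G)
&\overset{\rm(a)}=\sum_{i=1,2}\big[H(X_i^n|G)+H(K_i^n|G,X_i^n)\big]\\
&\ge H(X_1^n)+H(X_2^n)-2I(X^n;G)+H(K^n|G,X^n)\\
&\ge H(X_1^n)+H(X_2^n)-2I(X^n;G)+I(K^n;U^n|G,X^n)\\
&\overset{\rm(b)}=H(X_1^n)+H(X_2^n)-2I(X^n;G)+I(K^n;U^n|G)-I(X^n;U^n|G)\\
&\overset{\rm(c)}\ge H(X_1^n)+H(X_2^n)+I(K^n;U^n|G)-2L.
\end{aligned}\tag{6}$$

Steps (a) and (b) use property 1. Step (c) uses $I(X^n;G)+I(X^n;U^n|G)=L$, which is Lemma 1a).

By subadditivity and removal of conditioning,

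$$H(K_i^n|G)\le nH(K_i(T)|S(T)),\qquad H(U^n|K^n,G)\le nH(U(T)|K(T),S(T)).$$

The remaining term is known exactly. The conditional law in Lemma 1b) is the same for every $t$, so

$$H(U^n|G)=nH(U(T)|S(T)).$$

Let $\pi_n$ be the law of $(K(T),\tilde K(T),U(T))$. Given this triple, $J(T)$ has law $Q(\cdot|\tilde K(T),U(T))$. Substituting into (6) and using properties 3 and 4 gives

$$H(X_1)+H(X_2)\le\Phi_Q(\pi_n)+o(1).$$

The $(K,U)$ and $(\tilde K,U)$ marginals of $\pi_n$ are equal, and they tend to $p_{KU}$ by properties 2 and 4. Every limit point of $\pi_n$ thus lies in $\Pi(U)$. Continuity of $\Phi_Q$ proves Theorem 1.

Similarly,

$$H(X_i^n)-L\le H(X_i^n|C,U^n)\le H(K_i^n|U^n)\le nH(K_i(T)|U(T)),$$

and the same holds with $X,K$ in place of $X_i,K_i$. Taking limits and minimizing over $U$ proves (2). ∎

### C. Proof of Corollary 1

Write

$$\Phi_Q(\pi)=H(K_1|S)+H(K_2|S)+H(U|K,S)-H(U|S).\tag{7}$$

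The law of $(S,U)$ is the same for all $\pi\in\Pi(U)$, and every such $\pi$ is supported within the support of $\pi^\circ$. We bound the first three terms of (7) by cross-entropies.

For part a), take $Q$ as in Definition 3. Then

$$\begin{aligned}
\Phi_Q(\pi)&\le\mathrm E_\pi\log\frac{\pi^\circ(U|S)}{\pi^\circ(K_1|S)\,\pi^\circ(K_2|S)\,\pi^\circ(U|K,S)}\\
&\overset{\rm(a)}=\mathrm E_\pi\log\frac1{\pi^\circ(K|U,S)}
\overset{\rm(b)}=\mathrm E_\pi\log\frac1{p(K|U)}=H(K|U).
\end{aligned}$$

Step (a) uses the conditional independence in Definition 3. Step (b) uses $K\leftrightarrow U\leftrightarrow S$ under $\pi^\circ$.

For part b), take $J$ constant and put $\theta=\sqrt\gamma/(\sqrt c+\sqrt\gamma)$. Use the reference laws

$$a_i(k_i|\tilde k)=\theta\,\mathbf 1\{k_i=\tilde k_i\}+\frac{1-\theta}{|\mathcal X_i|},\qquad
b(u|k,\tilde k)=\begin{cases}p(u|\tilde k),&k=\tilde k,\\ p(u|\tilde k)p(k|u)/\kappa(k|\tilde k),&k\ne\tilde k.\end{cases}$$

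Pairs with $\kappa(k|\tilde k)=0$ do not occur. By (7),

$$\Phi_Q(\pi)-H(K|U)\le\mathrm E_\pi\log\frac{p(U|\tilde K)\,p(K|U)}{a_1(K_1|\tilde K)\,a_2(K_2|\tilde K)\,b(U|K,\tilde K)}.$$

The fraction is at most $\gamma/\theta^2$ when $K=\tilde K$, and at most $c/(1-\theta)^2$ otherwise. Both bounds equal $(\sqrt c+\sqrt\gamma)^2$. If $c=0$, only the first case occurs. ∎

### D. Stability of Splitting

**Lemma 3.** Let $p^\nu\to p^*$ be laws on a fixed set $\mathcal X\times\mathcal U$. Assume that $p^\nu(u)>0$ and $p^\nu(k|u)\to f_k(u)>0$ for all $k,u$. Suppose that under $p^*$ there is a function $V=(V_1,V_2)=\tau(U)$ such that

* $K\leftrightarrow V\leftrightarrow U$;
* $(K_1,V_1)$ and $(K_2,V_2)$ are independent;
* each matrix $p^*_{K_iV_i}$ is strictly positive and has rank $|\mathcal X_i|$.

Then $U$ splits the keys under $p^\nu$ for all large $\nu$.

*Proof.* Let $A_\nu$ and $A_*$ be the linear maps $g\mapsto M_g$ for $p^\nu$ and $p^*$. The rank assumptions make $A_*:\mathbb R^{\mathcal U}\to\mathbb R^{\mathcal X}$ surjective.

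We first construct a basis of strictly positive product tests for $p^*$. Fix $\eta>0$. For $w\in\mathcal U$ with $p^*(w)>0$, write $\tau(w)=(v_1,v_2)$ and $\alpha_w=p^*\{U=w\mid V=\tau(w)\}$. Set

$$e_w(u)=\mathbf 1\{u=w\}+\alpha_w\big[\eta\mathbf 1\{\tau_1(u)=v_1\}+\eta\mathbf 1\{\tau_2(u)=v_2\}+\eta^2\big].$$

The Markov assumption gives $A_*\mathbf 1\{u=w\}=\alpha_wA_*\mathbf 1\{\tau=\tau(w)\}$. Hence

$$A_*e_w=\alpha_wA_*\big[(\mathbf 1\{\tau_1=v_1\}+\eta)(\mathbf 1\{\tau_2=v_2\}+\eta)\big],$$

which has rank one by independence. If $p^*(w)=0$, set $e_w(u)=\mathbf 1\{u=w\}+\eta$. Then $A_*e_w=\eta p^*_K$ also has rank one.

As $\eta\to0$, the family $\{e_w\}$ tends to the standard basis. Fix $\eta$ so small that it is a basis in which every $f_k$ has strictly positive coordinates.

For large $\nu$, the map $A_\nu$ has a right inverse $B_\nu$ whose norm is bounded in $\nu$. Put

$$e_w^\nu=e_w+B_\nu(A_*-A_\nu)e_w.$$

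Then $A_\nu e_w^\nu=A_*e_w$ and $e_w^\nu\to e_w$. So for large $\nu$, the functions $e^\nu_w$ are strictly positive product tests for $p^\nu$. They form a basis in which every $p^\nu(k|\cdot)$ has positive coordinates. Property 1 completes the proof. ∎

### E. Proof of Theorem 2

Suppose the theorem fails. Then there are systems $p^\nu\to p^*$ that are not tight at rates $R^\nu\ge R_0$. Lowering a rate that exceeds $\log|\mathcal Z|$ to that value preserves admissibility and does not change the $\Gamma_i$. We may therefore assume $R^\nu\to R\in(0,\infty)$. By (2), failure of tightness implies

$$\Gamma_3^\nu(R^\nu)<\Gamma_1^\nu(R^\nu)+\Gamma_2^\nu(R^\nu).\tag{8}$$

Choose minimizers $U^\nu$ for $\Gamma^\nu_3(R^\nu)$ with at most $|\mathcal Z|+1$ values. After passing to a subsequence, they have a common alphabet without null letters, and both $p^\nu(u|z)$ and $p^\nu(k|u)$ converge. The latter limits are positive, because $p^\nu(k|u)$ is an average of the numbers $p^\nu(k|z)$.

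Let $U$ be the limiting variable under $p^*$, so that $I(Z;U)\le R$. We have $\limsup\Gamma_i^\nu(R^\nu)\le\Gamma_i^*(R)$. Indeed, a minimizer for $\Gamma_i^*(R)$, erased with an arbitrarily small probability, is feasible for all large $\nu$. Hence (8) gives

$$H(K|U)\le\Gamma_1^*(R)+\Gamma_2^*(R).\tag{9}$$

Put $R'=I(Z_1;U)$ and $R''=I(Z_2;U,Z_1)$. Since $Z_1$ and $Z_2$ are independent, $R'+R''=I(Z;U)\le R$. Moreover,

$$\begin{aligned}
H(K|U)&=H(K_1|U)+H(K_2|U,K_1)\\
&\overset{\rm(a)}\ge H(K_1|U)+H(K_2|U,Z_1)
\overset{\rm(b)}\ge\Gamma_1^*(R')+\Gamma_2^*(R'').
\end{aligned}\tag{10}$$

Step (a) uses $K_1\leftrightarrow Z_1\leftrightarrow(K_2,U)$. For step (b), regenerate $U$ from $Z_1$ alone, and separately regenerate $(U,Z_1)$ from $Z_2$ alone. This preserves the two conditional entropies and gives variables feasible at rates $R'$ and $R''$.

By (9), (10) and monotonicity, $\Gamma_1^*(R')=\Gamma_1^*(R)$ and $\Gamma_2^*(R'')=\Gamma_2^*(R)$. By convexity, $\Gamma_i^*$ decreases strictly until it reaches its minimum $H(K_i|Z_i)$, which is below $\Gamma_i^*(0)=H(K_i)$. Thus $R',R''>0$. It follows that $R',R''<R$, and so $\Gamma_i^*(R)=H(K_i|Z_i)$ for $i=1,2$.

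Now (9) gives $I(K;Z|U)=0$. That is, $p^*(\cdot|u)=p^*(\cdot|z)$ whenever $p^*(u,z)>0$. Let $V_i$ be the posterior law of $K_i$ given $Z_i$, regarded as a random variable. Then $V$ is a function of $U$, and $K\leftrightarrow V\leftrightarrow U$. The matrix $p^*_{K_iV_i}$ arises by merging proportional columns of $p^*_{K_iZ_i}$, so it is positive and has rank $|\mathcal X_i|$.

By Lemma 3, $U^\nu$ splits the keys for large $\nu$. By Corollary 1a), $p^\nu$ is tight at $R^\nu$, a contradiction. ∎

## Appendix

### A. Proof of (4)

Put $\lambda=(1-r)/(1+r)$ and $\xi=(1-\beta)/(1+\beta)$. Then $p(k,z)\propto\lambda^{k_1\oplus k_2}\xi^{d(k,z)}$, where $d$ is the Hamming distance. Regard a function $g$ on $\mathcal Z$ as a $2\times2$ matrix, and put $N_k=\sum_zg_z\xi^{d(k,z)}$. Since $\det N=(1-\xi^2)^2\det g$, the determinant of $M_g$ is a positive multiple of

$$N_{00}N_{11}-\lambda^2N_{01}N_{10}=(1-\xi^2)^2\det g+(1-\lambda^2)N_{01}N_{10}.\tag{11}$$

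We claim that every $g\ge0$ with $\det M_g\le0$ is a finite sum of product tests. Let $\mathcal D$ be the compact set of such $g$ in the probability simplex. By (11), $\mathcal D$ contains no vertex of the simplex. A point of $\mathcal D$ with $\det M_g<0$ is therefore the midpoint of a short segment in $\mathcal D$. So every extreme point of the convex hull of $\mathcal D$ has $\det M_g=0$, which proves the claim.

The probability $p(z)$ is proportional to $A=1+\xi^2+2\lambda\xi$ for $z\in\{00,11\}$, and to $B=\lambda(1+\xi^2)+2\xi$ otherwise. Since $A-B=(1-\lambda)(1-\xi)^2\ge0$, we have $\mu:=2B/A\le2$.

Write $p(\tilde k|\cdot)$ as a sum of two matrices. Each keeps one diagonal entry, has zero as its other diagonal entry, and takes half of both off-diagonal entries. Each part has $\det g=-g_{01}g_{10}$. Up to scaling and symmetry there are three cases.

| $\tilde k$ | $(g_{00},g_{01},g_{10},g_{11})$ | $N_{01}N_{10}/(g_{01}g_{10})$ |
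|---|---|---|
| $00$ | $(\mu,\xi,\xi,0)$ | $(\mu+1+\xi^2)^2$ |
| $00$ | $(0,\xi,\xi,\mu\xi^2)$ | $(1+\xi^2+\mu\xi^2)^2$ |
| $01$ | $(\mu\xi,1,\xi^2,0)$ | $(\mu+2)(1+\mu\xi^2+\xi^4)$ |

Every entry of the last column is at most $(3+\xi^2)^2$. By (11), all the parts have $\det M_g\le0$ provided that

$$\frac{4r}{(1+r)^2}=1-\lambda^2\le\Big(\frac{1-\xi^2}{3+\xi^2}\Big)^2=\frac{\beta^2}{(1+\beta+\beta^2)^2}.$$

The hypothesis of (4) implies this inequality. Property 1 and Corollary 1a) give tightness. ∎

### B. Proof of (5)

We use the random binning theorem [17, Theorem 1]. For an i.i.d. source $(A_1,\dots,A_m,B)$, independent random bin indices of $A_1^n,\dots,A_m^n$ at rates $R_1,\dots,R_m$ become jointly uniform and independent of $B^n$, in expected total variation, if $\sum_{i\in I}R_i<H(A_I|B)$ for every nonempty $I$.

Let $\phi(k)=(-1)^{k_1}+(-1)^{k_2}$. The sender generates $V^n$ from $K^n$ by the memoryless channel $p(v|k)=(1+\epsilon v\phi(k))/2$, where $v=\pm1$ and $\epsilon$ is small. For $Y\in\{K_1,K,Z\}$,

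$$I(V;Y)=\frac{\epsilon^2}2\,\mathrm E\big[\mathrm E[\phi(K)|Y]^2\big]+O(\epsilon^4).$$

The three second moments are $(1+r)^2$, $2(1+r)$ and $2\beta^2(1+r)^2/(1+r\beta^2)$, respectively. Hence

$$\sigma:=2I(V;K_1)-I(V;K)-I(V;Z)=\epsilon^2(1+r)\Big[r-\frac{\beta^2(1+r)}{1+r\beta^2}\Big]+O(\epsilon^4).$$

Under the hypothesis of (5), we can fix $\epsilon$ with $\sigma>0$. This also gives $I(V;K_1)>I(V;Z)$.

The sender publishes a bin index of $V^n$ at a rate slightly above $H(V|K_1)=H(V|K_2)$. By the Slepian–Wolf theorem, both receivers recover $V^n$. A second bin index of $V^n$ then gives a common secret key at any rate below $I(V;K_1)-I(V;Z)$.

Bin indices of $K_1^n$ and $K_2^n$ give two further keys, asymptotically jointly uniform and independent of $(V^n,Z^n)$, each at any rate below $\frac12H(K|V,Z)$. The individual binning constraints hold by symmetry.

Compress a source with $X_1=X_2$ and divide the result into two parts. Pad the first part with the common key. Send the second part twice, padded once with each further key. The error probability vanishes, and the leakage is $o(n)$ by continuity of conditional entropy. Therefore

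$$2R^*\ge2I(V;K_1)-2I(V;Z)+H(K|V,Z)=H(K|Z)+\sigma>\Gamma_3,$$

and the system is not tight. ∎

## References

[1] B. Santoso and Y. Oohama, "Information theoretic security for broadcasting of two encrypted sources under side-channel attacks," arXiv:1901.05940, 2019.

[2] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

[3] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[4] Y. Oohama and B. Santoso, "New distributed source encryption framework," arXiv:2102.06363, 2021.

[5] H. Sun, "Secure groupcast with shared keys," arXiv:2003.11995, 2020.

[6] H. Sun, "Secure groupcast: Extra-entropic structure and linear feasibility," arXiv:2006.05944, 2020.

[7] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

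[8] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Part I," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[9] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

[10] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[11] U. Maurer and S. Wolf, "Unconditionally secure key agreement and the intrinsic conditional information," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[12] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[13] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

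[14] Y.-K. Chia and A. El Gamal, "3-receiver broadcast channels with common and confidential messages," arXiv:0910.1407, 2009.

[15] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[16] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, 2004.

[17] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.
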